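# The Sampling Cost of Simple Exact Penalty Functions for Expectation Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

For optimization problems whose $m$ constraint values can only be sampled, we ask how many samples an unbiased evaluation of a simple exact penalty function needs. The penalty term may be any function of the constraint values and of additional variables. We require exactness for multipliers of norm at most one, a penalty of at most $\delta$ when the constraints vanish, and variance at most $V$ for constraint values in the unit ball. For equality constraints, standard Gaussian noise and fixed $m,V$, the least worst-case expected sample size is asymptotic to $\mathbb E|\chi_m^2-m|\,V^{-1}\ln(1/\delta)$ as $\delta\to0$. The same order is attained for unknown noise of bounded covariance. If the sample size is chosen before the samples are seen, the optimal order increases by the factor $\ln\ln(1/\delta)$.

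## 1. Introduction

A penalty function replaces a constrained problem by an unconstrained one, and an exact penalty function does so with a finite parameter. The classical exact penalty functions [1] have a kink at the feasible set. In [2], an additional variable is used to make the function smooth away from the solutions. In [3], it is proved that a function of this type is exact precisely when the classical one is.

In [4], Liu and Zhao call a penalty function *simple* if it contains neither derivatives nor multipliers. For the constraints $F(x)=0$ and $F(x)\le0$, respectively, they add to the objective the terms
$$\frac{\|u-\varepsilon^\gamma w\|^2}{2\varepsilon^{\alpha}}+\sigma\varepsilon^\beta,\qquad -\varepsilon\sum_{j=1}^m\ln(\varepsilon-u_j)+\sigma\varepsilon, \tag{1}$$
where $u=F(x)$, the exponents $\gamma>\alpha\ge\beta\ge2$ are integers, and $\alpha,\beta$ are even.

The first term in (1) is quadratic in $u$. This is an advantage when $F(x)$ is an expectation, since inserting a sample mean into a penalty term generally causes bias (see [5]). Take $w=0$, $\alpha=\beta=2$ and $\sigma=1/2$. Two independent samples give the unbiased estimate $X_1^TX_2/(2\varepsilon^2)+\varepsilon^2/2$. However, if $\delta=\varepsilon^2/2$ is the penalty remaining at a feasible point, the variance has order $\delta^{-2}$. It is natural to ask how far another penalty term, more variables or a better estimator can reduce this growth.

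For a fixed Gaussian sample, a function with a kink has no unbiased estimator [6], and removing the bias makes the variance unbounded [7]. These results do not cover random sample sizes. The sequential information inequality [8] covers them, but for uniformly Lipschitz penalty terms it gives no growth as $\delta\to0$. In [9, 10], unbiased estimators are built by randomizing a telescoping sum. At a kink smoothed on the scale $\delta$, they fall in the critical case of multilevel Monte Carlo [11], where the usual cost bound has order $\ln^2(1/\delta)$. Related results connect smoothness with sample size in coin simulation [12], and exhibit an iterated logarithm in sequential testing [13].

In this paper we determine the optimal growth. For equality constraints with standard Gaussian noise, it is $c_mV^{-1}\ln(1/\delta)$, where
$$c_m=\mathbb E|\chi^2_m-m|,\qquad c_1=4/\sqrt{2\pi e},\qquad c_m\sim2\sqrt{m/\pi}. \tag{2}$$
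The optimal estimator is a random sum of differences of quadratic terms like the first one in (1). We also find the optimal order for nonadaptive sampling and, for fixed $m$, for inequality constraints. All results concern values of additive penalty terms, not their gradients.

The proofs borrow spherical mixtures from minimax testing [14], randomized telescoping from [9, 10], medians of independent estimates from [15], and the use of reverse martingales in simulation from [16]. The standard facts of stochastic calculus that we use are in [17].

## 2. Lower Bounds for Simple Exact Penalty Functions for Equality and Inequality Constrained Problems

We consider penalty functions
$$f(x)+\Phi(F(x),y), \tag{3}$$
where $F$ takes values in $\mathbb R^m$ and $y$ ranges over an arbitrary set. Let $B$ be the closed Euclidean unit ball of $\mathbb R^m$.

We require exactness only on the problems $\min\{-\lambda^Tx:x\in B,\ x=0\}$ with $\|\lambda\|\le1$, in the sense that the infimum of (3) is the optimal value zero. For inequalities we use $x\le0$ and $\lambda\ge0$. Fix $y$ and write $\phi=\Phi(\cdot,y)$. Exactness gives $\phi(u)\ge\lambda^Tu$ for all these $\lambda$. If the penalty at $u=0$ is at most $\delta$, we obtain, respectively,
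$$\phi(u)\ge\|u\|\quad(u\in B),\qquad\phi(0)\le\delta, \tag{4}$$
$$\phi(u)\ge\|u^+\|\quad(u\in B),\qquad\phi(0)\le\delta. \tag{5}$$
Here $u^+$ is the componentwise positive part, so (4) implies (5).

The first term in (1) dominates $\|u\|$ on $B$ when $\sigma\ge1+\|w\|$. The second dominates $\|u^+\|$ when $0<\varepsilon\le1$ and $\sigma\ge m\ln2+\sqrt m$. Since the second is infinite outside its domain, our bounds concern its finite-valued replacements.

In this section the samples $X_1,X_2,\ldots$ are independent with law $\mathcal N(u,I_m)$. A procedure has an independent random seed. It decides from the seed and the samples already read whether to read another, and returns $T$ after $N\geq0$ samples. We call it an *estimator of $\phi$* if
$$N<\infty\ \text{a.s.},\qquad\mathbb E_uT=\phi(u),\qquad\operatorname{Var}_uT<\infty\qquad(u\in B).$$
It is *nonadaptive* if $N$ depends only on the seed.

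Let $n(\delta,V)$ be the infimum of $\sup_{u\in B}\mathbb E_uN$ over all $\phi$ satisfying (4) and all their estimators with variance at most $V$ on $B$. Define $n_{\rm na}(\delta,V)$ in the same way with nonadaptive estimators. We write $L=\ln(1/\delta)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

We may assume that $X_i=S_i-S_{i-1}$, where $S_t$ is Brownian motion with drift $u$. Then $N$ is a stopping time of the filtration $\mathcal F_t$ generated by $S$ and the seed. Let $Q_r$ be the average of the laws $P_u$ over the sphere $\|u\|=r$, and let $v(r)$ be the corresponding average of $\operatorname{Var}_uT$. The density of $Q_r$ with respect to $P_0$, at time $t$ or at a finite stopping time, is
$$M_t(r)=e^{-r^2t/2}\,\mathbb E_e\exp(r\,e^TS_t),$$
where $e$ is uniform on the unit sphere. Put
$$T_0=T-\phi(0),\qquad Y_t=\|S_t\|^2-mt,\qquad R=\frac1m\sup_{t\le N}|Y_t|+\frac1{m^{3/2}}\sup_{t\le N}\|S_t\|^2.$$

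**Lemma 1.** *Let $T$ be an estimator of $\phi$. Suppose that (4) holds and $\kappa=1$, or that (5) holds and $\kappa=1/2$. If $0<r\le1$, $\Omega\in\mathcal F_N$ and $M_N(r)1_\Omega\in L^2(P_0)$, then*
$$\kappa r-\delta\le\big(r+\sqrt{v(r)}\big)\sqrt{Q_r(\Omega^c)}+\mathbb E_0\big[T_0(M_N(r)1_\Omega-1)\big]. \tag{6}$$
*Moreover,*
$$\sup_{t\le N}|M_t(r)-1|\le r^2R\ \text{ if }r^2R\le1,\qquad\mathbb E_0R\le Cm^{-1/2}\,\mathbb E_0N. \tag{7}$$

*Proof.* Let $d(u)$ be $\|u\|$ or $\|u^+\|$, respectively. For $\|u\|=r$,
$$\begin{aligned}\mathbb E_u[T_0;\Omega]&=(\phi(u)-\phi(0))P_u(\Omega)-\mathbb E_u[T-\phi(u);\Omega^c]\\&\ge d(u)-\delta-rP_u(\Omega^c)-\sqrt{\operatorname{Var}_uT\cdot P_u(\Omega^c)}.\end{aligned}$$
The spherical average of $d$ is at least $\kappa r$, because $\|u^+\|+\|(-u)^+\|\ge r$. The left side averages to $\mathbb E_0[T_0M_N(r);\Omega]$. The Cauchy–Schwarz inequality and $\mathbb E_0T_0=0$ now give (6).

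Put $a=r^2\|S_t\|^2/(2m)$. The moments of the uniform distribution on the sphere give
$$\mathbb E_e\exp(r\,e^TS_t)=\sum_{k\ge0}\frac{a^k}{k!}\prod_{j=0}^{k-1}\Big(1+\frac{2j}m\Big)^{-1}.$$
The product lies between $e^{-k(k-1)/m}$ and $1$. By Jensen's inequality for the Poisson distribution, the sum lies between $e^{a-a^2/m}$ and $e^a$. Thus
$$|\ln M_t(r)|\le\frac{r^2|Y_t|}{2m}+\frac{r^4\|S_t\|^4}{4m^3}.$$
For $t\le N$ and $r^2R\le1$, this is at most $r^2R/2$. This proves the first part of (7).

Doob's inequality gives $\mathbb E_0\sup_{t\le N}\|S_t\|^2\le4m\,\mathbb E_0N$. Under $P_0$, $Y$ is a martingale with $\langle Y\rangle_N\le4N\sup_{t\le N}\|S_t\|^2$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give
$$\mathbb E_0\sup_{t\le N}|Y_t|\le C\,\mathbb E_0\langle Y\rangle_N^{1/2}\le C\sqrt m\,\mathbb E_0N.$$
This proves the second part. □

**Theorem 2.** *If $\phi$ satisfies (5) with $0\le\delta<1/4$, then every estimator of $\phi$ satisfies*
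$$\mathbb E_0N\ge c\sqrt m\int_{4\delta}^1\frac{dr}{r\,(r^2+v(r)+v(0))}. \tag{8}$$
*In particular, if $0<\delta\le2^{-8}$ and the variance on $B$ is at most $V\in[\delta,1]$, then $\mathbb E_0N\ge c\sqrt m\,L/V$.*

*Proof.* Take $\Omega=\{\sup_{t\le N}M_t(r)<2\}$ and $h(r)=\mathbb E_0\min\{1,r^4R^2\}$. By (7),
$$\Omega^c\subseteq\{r^2R\ge1\},\qquad|M_N(r)1_\Omega-1|\le\min\{1,r^2R\}.$$
Changing measure at the first time when $M_t(r)=2$ gives $Q_r(\Omega^c)=2P_0(\Omega^c)\le2h(r)$. Hence, for $r\ge4\delta$, (6) yields
$$r/4\le\sqrt{5h(r)\,(r^2+v(r)+v(0))}.$$
Since $\int_0^\infty h(r)r^{-3}dr=\mathbb E_0R$, (8) follows from (7). For the last assertion, restrict the integral to $[4\delta,\sqrt\delta]$. □

We next find the leading constant.

**Theorem 3.** *For fixed $m$ and $V>0$,*
$$\liminf_{\delta\to0}\frac{n(\delta,V)}{\ln(1/\delta)}\ge\frac{c_m}V.$$

*Proof.* Consider an estimator admissible for $n(\delta,V)$ with $\mathbb E_0N<\infty$. Let $\chi$ be the density of $\chi_m^2$. The identity $(2z\chi(z))'=(m-z)\chi(z)$ gives $c_m=4m\chi(m)$. Put
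$$\psi(z)=\frac{m\chi(m)}{z\chi(z)}=(m/z)^{m/2}e^{(z-m)/2}.$$
Let $G$ be the $C^1$ function which vanishes on $[0,m]$ and satisfies $2zG''=\psi$ for $z>m$. Then $G\ge0$, and l'Hôpital's rule gives
$$G(z)\sim4G''(z)=\frac{c_m}{2z^2\chi(z)}\qquad(z\to\infty). \tag{9}$$
For $z>m$ we have $(z-m)G''=\psi'$, so $(z-m)G'-G=\psi-1$. Consequently, with $z=\|x\|^2/t\neq m$,
$$\big(\partial_t+\tfrac12\Delta_x\big)\big[tG(z)\big]=G+(m-z)G'+2zG''=1_{\{z>m\}}.$$
Itô's formula applies because $G'$ is locally Lipschitz. Starting at a time $s\in(0,1)$, localizing, and using Fatou's lemma, we get
$$\mathbb E_0\big[NG(\|S_N\|^2/N)\big]\le s\,\mathbb EG(\chi_m^2)+\mathbb E_0N,$$
where the bracket is zero if $N=0$. By (9), $\mathbb EG(\chi^2_m)<\infty$. Letting $s\to0$ gives
$$\mathbb E_0\big[NG(\|S_N\|^2/N)\big]\le\mathbb E_0N. \tag{10}$$

Let $M(r,z)$ be the value of $M_1(r)$ when $\|S_1\|^2=z$. For $\Lambda\ge2$, set
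$$h_\Lambda(z)=\int_0^\infty M(r,z)1_{\{M(r,z)>\Lambda\}}\frac{dr}{r^3}.$$
Since $M(r,z)\le e^{r\sqrt z-r^2/2}$, the function $h_\Lambda$ vanishes for $z\le2\ln\Lambda$, and the range $r\le1$ contributes $O(ze^{\sqrt z})$ to $h_2(z)$. If $\|x\|^2=z$ and $\xi\sim\mathcal N(0,I_m)$, polar coordinates give
$$\int_1^\infty M(r,z)\frac{dr}{r^3}=\frac{z^{m/2-1}}{2\chi(z)}\,\mathbb E\big[\|x+\xi\|^{-m-2};\|x+\xi\|\ge1\big]\sim\frac1{2z^2\chi(z)}.$$
Compare this with (9), and note that $h_\Lambda\le h_2$. For every $\eta>0$ there is therefore a $\Lambda=\Lambda(m,\eta)$ such that $c_mh_\Lambda\le(1+\eta)G$ everywhere.

Take $\Omega_r=\{M_N(r)\le\Lambda\}$. By scaling and (10),
$$\int_\delta^1Q_r(\Omega_r^c)\frac{dr}{r^3}\le\mathbb E_0\big[Nh_\Lambda(\|S_N\|^2/N)\big]\le\frac{1+\eta}{c_m}\,\mathbb E_0N.$$
By (7),
$$\int_\delta^1|M_N(r)1_{\Omega_r}-1|\frac{dr}{r^2}\le\Lambda\int_0^\infty\min\{1,r^2R\}\frac{dr}{r^2}=2\Lambda\sqrt R.$$
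Integrate (6), with $\kappa=1$, against $r^{-2}dr$ over $[\delta,1]$. We have $\int_\delta^1(r+\sqrt V)^2r^{-1}dr=VL+O(1)$. Applying the Cauchy–Schwarz inequality to both terms on the right gives
$$L-1\le\sqrt{\mathbb E_0N}\left(\sqrt{\frac{(1+\eta)(VL+O(1))}{c_m}}+C\Lambda\sqrt V\right).$$
Let $\delta\to0$ and then $\eta\to0$. □

**Theorem 4.** *Suppose that $\phi$ satisfies (5), $0<\delta\le2^{-8}$ and $\delta\le V\le1$. Every nonadaptive estimator of $\phi$ with variance at most $V$ on $B$ satisfies $\mathbb EN\ge cV^{-1}L\ln L$.*

*Proof.* Put $L'=\ln(1/(4\sqrt\delta))\ge L/4$ and $b=\frac12\ln L'\ge c\ln L$. Take $\Omega_r=\{Nr^2\le b\}$. The probability $p(r)$ of $\Omega_r^c$ does not depend on $u$, and
$$\int_0^\infty p(r)r^{-3}dr=\frac{\mathbb EN}{2b}.$$
For independent uniform unit vectors $e,e'$, we have $\mathbb E_0M_t(r)^2=\mathbb E\exp(tr^2e^Te')\le\cosh(tr^2)$. Thus $\mathbb E_0(M_t(r)-1)^2\le t^2r^4e^b$ when $tr^2\le b$. Conditioning on $N$ and using Minkowski's inequality, we obtain
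$$\mathbb E_0\Big(\int_0^\infty|M_N(r)-1|1_{\Omega_r}\frac{dr}{r^2}\Big)^2\le be^b\,\mathbb EN\le\frac{L'}b\,\mathbb EN,$$
where the last step uses $b^2\le e^b$.

For $4\delta\le r\le\sqrt\delta$, (6) implies
$$r/4\le3\sqrt{Vp(r)}+\mathbb E_0[T_0(M_N(r)-1);\Omega_r].$$
Integration against $r^{-2}dr$ and the Cauchy–Schwarz inequality give $L'/4\le4\sqrt{VL'\,\mathbb EN/b}$. The assertion follows. □

Theorems 2–4 put no restriction on the additional variables. Theorem 2 also shows that when $\delta=0$, an estimator with bounded variance has infinite expected sample size at $u=0$.

## 3. A Simple Exact Penalty Function with Optimal Sampling Cost

We now attain these bounds with the familiar function
$$p_\sigma(x,\varepsilon)=f(x)+\sigma\sqrt{\|F(x)\|^2+\varepsilon^2}. \tag{11}$$
For $C^1$ data it has the exactness property studied in [4]. Indeed, every local minimizer has $\varepsilon=0$. An infeasible one satisfies $\nabla f+\sigma\nabla F^TF/\|F\|=0$, which is impossible for large $\sigma$ near a point where $\nabla F$ has rank $m$. A feasible one is a local minimizer of the constrained problem.

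We normalize $\sigma=1$, so that (4) holds with $\delta=\varepsilon\in[0,1]$. We must estimate $\sqrt q$, where $q=\|u\|^2+\varepsilon^2\le2$. Until Theorem 7, the samples may have any unknown distribution with mean $u\in B$ and covariance $\Sigma\preceq I_m$. For a random variable we write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$.

For $0<\tau\le1$, let $U(\tau)=\bar X^T\bar X'+\varepsilon^2$, where each mean uses $t=\lceil2\sqrt m/\tau\rceil$ new samples. Then
$$\mathbb EU(\tau)=q,\qquad\operatorname{Var}U(\tau)=\frac{2u^T\Sigma u}t+\frac{\operatorname{tr}\Sigma^2}{t^2}\le\tau(q+\tau). \tag{12}$$

Let $\theta_k=2^{-k}$ for $k\ge0$. Choose nondecreasing numbers $A_k\ge128$ and nondecreasing integers $J_k\ge3$, and set $A_{-1}=A_0$, $J_{-1}=J_0$. Let $Z_k$ be the median of $2J_k-1$ independent copies of $U(\theta_k/A_k)$. With $\omega(z)=\min\{1,(4z-3)^+\}$, define
$$\ell_k(y)=\omega(Z_k/\theta_k)\Big(\frac y{2\sqrt{Z_k}}+\frac{\sqrt{Z_k}}2\Big),\qquad\ell_{-1}=0.$$
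The value is zero whenever the first factor is zero. The second factor has the form of the first term in (1), with its weight chosen from the data. Put
$$D_k=\ell_k(U_k)-\ell_{k-1}(U_k),$$
where $U_k$ is a further copy of $U(\theta_k/A_k)$. Each $D_k$ is computed from its own samples, of which it needs at most $C\sqrt m\,J_kA_k2^k$.

Call the level $k$ *low* if $q\le\theta_k/2$, *high* if $q\ge4\theta_k$, and *middle* otherwise. There are at most three middle levels, and level $0$ is never high.

**Lemma 5.** *We have $\sum_k\mathbb ED_k=\sqrt q$, and*
$$\begin{aligned}\|D_k\|_2^2&\le C\theta_k(64/A_{k-1})^{J_{k-1}}&&(k\text{ low}),\\ \|D_k\|_2^2&\le C\theta_k^2/(A_{k-1}^2q)&&(k\text{ high}),\\ \sum_{k\text{ middle}}\|D_k\|_2&\le\sqrt q\,(1+CA_0^{-1/2}).\end{aligned} \tag{13}$$

*Proof.* Fix a level and omit its index. Put $\tau=\theta/A$ and $s^2=\tau(q+\tau)$. If the median differs from $q$ by at least $y$, then so do at least $J$ of the copies. Hence
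$$P(|Z-q|\ge y)\le\min\{1,(4s^2/y^2)^J\},\qquad\mathbb E|Z-q|^4\le Cs^4. \tag{14}$$
Let $U$ be independent of $Z$, with mean $q$ and variance at most $s^2$. We prove three estimates.

First let $q\le\theta/2$. Then $s^2\le\theta^2/A$ and $\mathbb EU^2\le\theta^2$. For $y\ge3\theta/4$, (14) gives $P(Z\ge y)\le(64/A)^J(3\theta/(4y))^{2J}$. Therefore
$$\|\ell(U)\|_2^2\le2\,\mathbb E[Z;Z>3\theta/4]\le C\theta(64/A)^J. \tag{15}$$

Next let $q\ge2\theta$, so that $s^2\le2\tau q$. On $\{Z\ge q/2\}$,
$$\ell(U)-\frac{U+q}{2\sqrt q}=\frac{(\sqrt Z-\sqrt q)^2}{2\sqrt Z}+\frac{U-q}2\big(Z^{-1/2}-q^{-1/2}\big).$$
This event contributes at most $Cs^4/q^3$ to the second moment of the left side. Its complement has probability at most $C(\tau/q)^3$, and there the left side is bounded in absolute value by $C(|U|+q)/\sqrt\theta$. By independence,
$$\Big\|\ell(U)-\frac{U+q}{2\sqrt q}\Big\|_2^2\le\frac{C\tau^2}q. \tag{16}$$

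Finally let $q\le4\theta$. Write $\ell(U)=\omega(Z/\theta)\big(\sqrt Z+(U-Z)/(2\sqrt Z)\big)$. The function $z\mapsto\omega(z/\theta)\sqrt{z^+}$ is $C\theta^{-1/2}$-Lipschitz, so
$$\|\ell(U)-\sqrt q\,\omega(q/\theta)\|_2\le Cs/\sqrt\theta\le C\sqrt{\theta/A}. \tag{17}$$

Apply (15)–(17) to $\ell_k$ and $\ell_{k-1}$ with $U=U_k$. The numbers $\omega(q/\theta_k)$ are nondecreasing and lie in $[0,1]$, so (13) follows. Since each $\ell_k$ is affine, $\sum_{j\le k}\mathbb ED_j=\mathbb E\ell_k(q)$. This tends to $\sqrt q$, by (16) if $q>0$ and by (15) if $q=0$. □

All our estimators have the form
$$T=\sum_{k\ge0}W_kD_k, \tag{18}$$
where $W_k$ has mean one and is independent of $D_k$. We compute $D_k$ only when $W_k\ne0$. If $\sum_k\|W_k\|_2\|D_k\|_2$ is finite, then it bounds $\|T\|_2$, and $\mathbb ET=\sqrt q$.

**Theorem 6.** *Suppose that $0<K_k\le K_{k+1}\le\sqrt2K_k$ and $\sum_{k\ge0}1/K_k\le1$. For $q>0$, let $K(q)=K_k$, where $k$ is the first index with $\theta_k\le q$, and let $K(0)=1$. For each $\varepsilon\in[0,1]$ there is one procedure such that, for every distribution with mean in $B$ and covariance at most $I_m$,*
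$$\mathbb ET=\sqrt q,\qquad\mathbb ET^2\le CK(q),\qquad\mathbb EN\le C\sqrt m.$$
*There is also a nonadaptive procedure with the first two properties and $\mathbb EN\le C\sqrt m\sum_k\ln(2K_k)/K_k$.*

*Proof.* We shall arrange that
$$\begin{aligned}\|W_kD_k\|_2^2&\le CK_k^{-2}&&(k\text{ low}),\\ \|W_kD_k\|_2^2&\le CK_k\theta_k/q&&(k\text{ high}),\\ \|W_k\|_2^2&\le CK_k/\theta_k&&(k\text{ middle}).\end{aligned} \tag{19}$$
The low levels then contribute at most $C$ to $\|T\|_2$. The other levels contribute at most $C\sqrt{K(q)}$, by (13) and the geometric decrease of $K_k\theta_k$. Thus (19) gives the first two properties.

Let $I_k$ be independent Bernoulli variables with means $p_k=\theta_k/K_k$, determined by the seed. Almost surely, only finitely many are nonzero.

For the nonadaptive procedure take $A_k=128$, $J_k=3+\lceil3\log_2K_k\rceil$ and $W_k=I_k/p_k$. Then (13) gives (19), and $\mathbb EN\le C\sqrt m\sum_kJ_k/K_k$.

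For the adaptive procedure take $A_k=128K_k$ and $J_k=5$. When $I_k=1$, we screen the level before computing $D_k$. For $0\le j<n_k=\lceil\log_2K_k\rceil$, draw a new copy of $U(\theta_k2^{-j})$. If it lies in $[\theta_k/4,8\theta_k]$, set $\eta_{kj}=1$. Otherwise set $\eta_{kj}=4$ with probability $1/4$, and $\eta_{kj}=0$ with probability $3/4$. Put
$$W_k=\frac{I_k}{p_k}\prod_{j<n_k}\eta_{kj},$$
and abandon the level at the first zero factor.

The factors are independent and have mean one. We always have $\|W_k\|_2^2\le4^{n_k}/p_k\le4K_k^3/\theta_k$. With (13), this gives (19) at low and high levels. At a middle level, (12) and Chebyshev's inequality give $\mathbb E\eta_{kj}^2\le1+C2^{-j}$. So (19) holds there too.

If $q\notin(\theta_k/8,16\theta_k)$, Chebyshev's inequality gives $P(\eta_{kj}\ne0)\le\frac14(1+C2^{-j})$. The first $j$ tests are then survived with probability at most $C4^{-j}$. Given $I_k=1$, the expected cost of the level, including $D_k$, is therefore at most $C\sqrt m\,2^k$. At most seven levels remain, and each costs at most $C\sqrt m\,K_k2^k$. Multiplying by $p_k$ and summing gives $\mathbb EN\le C\sqrt m$. □

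To reach the constant of Theorem 3, we let all levels share one screening sequence. Its survival probability is approximately proportional to the positive part of $\|\bar X_t\|^2-m/t+\delta^2$, which is an unbiased estimate of $q$.

**Theorem 7.** *Fix $m$ and $V>0$, and suppose that the samples have law $\mathcal N(u,I_m)$. As $\delta\to0$, the function $\sqrt{\|u\|^2+\delta^2}$ has estimators with variance at most $V$ on $B$ and*
$$\sup_{u\in B}\mathbb E_uN\le(c_m+o(1))V^{-1}\ln(1/\delta).$$

*Proof.* Fix $a\in(0,1/2)$. In this proof constants may depend on $m$ and $a$, and all estimates are uniform in $u\in B$. Take $\varepsilon=\delta$ small, $A_k=A=\lceil L^{1/3}\rceil$, $J_k=9$ and $t_k=A^22^k$. Since $q\ge\delta^2$, only $O(A^3)$ levels are not high.

Let $\bar X_t$ be the running mean of a separate sequence of samples. For integers $t\ge1$, define
$$H_t=\frac a2\Big(\frac{\|\bar X_t\|^2}{1-a/t}+\delta^2\Big)+\frac m2\ln\Big(1-\frac at\Big),\qquad\pi_t=\max\{1-e^{-H_t},a^2/t\}.$$
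Put $\pi_0=1$ and $\mathcal G_t=\sigma(\bar X_s:s\ge t)$.

For $t\ge2$, the difference $\bar X_{t-1}-\bar X_t$ is independent of $\mathcal G_t$ and is centered Gaussian with covariance $(\frac1{t-1}-\frac1t)I_m$. Up to a factor independent of $t$, $e^{-H_t}$ is the centered Gaussian density with covariance $(\frac1a-\frac1t)I_m$, evaluated at $\bar X_t$. Hence $\mathbb E[e^{-H_{t-1}}\mid\mathcal G_t]=e^{-H_t}$. It follows that
$$\mathbb E[\pi_{t-1}\mid\mathcal G_t]\ge\pi_t\qquad(t\ge1).$$
The left side is a known function of $\bar X_t$ and does not involve $u$.

After the $t$th sample, continue this sequence with probability $\pi_t/\mathbb E[\pi_{t-1}\mid\mathcal G_t]$. Let $\zeta$ be its stopping time. Induction and the tower property give
$$P(\zeta>t\mid\mathcal G_t)=\pi_t. \tag{20}$$

Let $Z_k'$ be a new copy of $Z_k$. If $Z'_k\le8\theta_k$, set $\eta_k=1$. Otherwise set $\eta_k=3$ with probability $1/3$, and $\eta_k=0$ with probability $2/3$. In (18) take
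$$W_k=\frac{1_{\{\zeta>t_k\}}}{\pi_{t_k}}\,\eta_0\cdots\eta_{k-1}.$$
Process the levels in order. At level $k$, advance the sequence to time $t_k$, and then compute $D_k$ and $\eta_k$. Halt as soon as the sequence stops or some $\eta_k$ vanishes. By (20),
$$\mathbb EW_k=1,\qquad\mathbb EW_k^2=\mathbb E\pi_{t_k}^{-1}\prod_{j<k}\mathbb E\eta_j^2.$$

We first bound the second moment. Write $\bar X_t=u+\xi/\sqrt t$, with $\xi$ standard Gaussian. Then
$$\Big|H_t-\frac a2\Big(q+\frac{\|\xi\|^2-m}t\Big)\Big|\le C(1+\|\xi\|^2)\big(\sqrt{q/t}+t^{-2}\big). \tag{21}$$
As $tq\to\infty$, we have $H_t\ge(1-C(tq)^{-1/4})aq/2$ outside an event of probability $O((tq)^{-2})$. On that event, $\pi_t^{-1}\le t/a^2$. Since $1-e^{-aq/2}\ge\frac{aq}2(1-\frac a2)$,
$$q\,\mathbb E\pi_t^{-1}\le\frac2{a(1-a/2)}+o(1)\qquad(tq\to\infty). \tag{22}$$
This applies at all middle and high levels, where $t_kq\ge A^2/2$.

By (14), $\mathbb E\eta_j^2=1+O(A^{-9})$ at levels which are not high, and always $\mathbb E\eta_j^2\le3$. We now use (13).

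- At a low level, $\|W_k\|_2^2\le Ct_k$, so $\|W_kD_k\|_2=O(A^{-7/2})$. The sum over these levels is $o(1)$.
- At the $i$th high level, $\|W_kD_k\|_2^2\le CA^{-2}(3/4)^i$. The sum of these norms is also $o(1)$.
- At the middle levels, (22) and the last line of (13) apply.

Thus, for small $\delta$,
$$\mathbb ET^2\le\frac2{a(1-a/2)}+o(1)\le\frac2{a(1-a)}. \tag{23}$$

We next bound the cost. We have $\pi_t\le H_t^++a^2/t$ and $\mathbb E(\|\xi\|^2-m)^+=c_m/2$. Hence (21) gives
$$\mathbb E\pi_t\le\Big(\frac{ac_m}4+a^2\Big)\frac1t+C\big(q+\sqrt{q/t}+t^{-2}\big). \tag{24}$$
In particular, $\mathbb E\pi_t\le C(q+1/t)$. Let $k_*$ be the first level with $16\theta_k\le q$, so that $t_{k_*}\le32A^2/q$. By (20) and (24), the expected number of samples in the sequence up to time $t_{k_*}$ is at most
$$(ac_m/2+2a^2)L+O(A^2).$$
The variables $D_k,Z_k'$ with $k<k_*$ have total expected cost at most
$$\sum_{k<k_*}CA2^k(q+1/t_k)=O(A+L/A).$$
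For $k\ge k_*$, (14) gives $P(\eta_k\ne0)\le2/5$. All remaining samples therefore have expected number at most
$$C\sum_{k\ge k_*}t_kq\,(2/5)^{k-k_*}=O(A^2).$$
Altogether, $\mathbb EN\le(ac_m/2+2a^2+o(1))L$.

Average $\lceil2/(a(1-a)V)\rceil$ independent copies of $T$. By (23), the variance is at most $V$. Letting $\delta\to0$ and then $a\to0$ proves the theorem. □

**Corollary 8.** *For fixed $m$ and $V>0$,*
$$n(\delta,V)\sim\frac{c_m}V\ln\frac1\delta\qquad(\delta\to0).$$
*For all $m\ge1$, $0<\delta\le2^{-8}$ and $\delta\le V\le1$,*
$$\frac{c\sqrt m\,L}V\le n(\delta,V)\le\frac{C\sqrt m\,L}V,\qquad\frac{cL\ln L}V\le n_{\rm na}(\delta,V)\le\frac{C\sqrt m\,L\ln L}V. \tag{25}$$
*The upper bounds in (25) also hold for unknown noise with covariance at most $I_m$.*

*Proof.* Theorems 3 and 7 give the first assertion. Theorems 2 and 4 give the lower bounds in (25). For the upper bounds, apply Theorem 6 with
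$$\varepsilon=\delta,\qquad\nu=\lceil2\log_2(1/\delta)\rceil+1,\qquad K_k=2\max\{\nu,(k+1)^2/\nu\}.$$
Its hypotheses hold, $K(q)=2\nu$, and $\sum_k\ln(2K_k)/K_k\le C\ln\nu$. Average $\lceil C\nu/V\rceil$ independent copies. □

Without the additional variable the variance cannot remain bounded, and its possible growth is described by an integral test.

**Corollary 9.** *Let $b:(0,1]\to[1,\infty)$ be nonincreasing, and let the samples have law $\mathcal N(u,I_m)$. There is an estimator of $\|u\|$ with $\sup_{u\in B}\mathbb E_uN<\infty$ and $\operatorname{Var}_uT=O(b(\|u\|))$ on $B\setminus\{0\}$ if and only if*
$$\int_0^1\frac{dr}{r\,b(r)}<\infty.$$

*Proof.* An estimator has $v(0)<\infty$ by definition, so necessity follows from (8) with $\delta=0$.

Conversely, let $b_k=b(\min\{1,2^{(1-k)/2}\})$. The integral condition gives $\sum_k1/b_k<\infty$. The sequence $K_k'=\min_{j\le k}b_j2^{(k-j)/2}$ satisfies
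$$K'_k\le K'_{k+1}\le\sqrt2K'_k,\qquad K'_k\le b_k,\qquad\sum_k1/K'_k\le C\sum_k1/b_k.$$
Apply Theorem 6 with $\varepsilon=0$ and with $K_k$ a sufficiently large multiple of $K_k'$. □

For inequality constraints, the term $\frac12\sum_j\big(u_j+\sqrt{u_j^2+\varepsilon^2}\big)$ with $\varepsilon=\delta/m$ satisfies (5). It can be estimated by applying Theorem 6 to each coordinate. Together with Theorems 2 and 4, this shows that, for fixed $m$ and $V\le1$, the adaptive order $L$ and the nonadaptive order $L\ln L$ are optimal for both kinds of constraints. For equality constraints with standard Gaussian noise, no penalty term satisfying (4) has a smaller leading constant than that of (11).

## References

[1] S. P. Han and O. L. Mangasarian, "Exact penalty functions in nonlinear programming," *Mathematical Programming*, vol. 17, pp. 251–269, 1979.

[2] W. Huyer and A. Neumaier, "A new exact penalty function," *SIAM Journal on Optimization*, vol. 13, pp. 1141–1158, 2003.

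[3] M. V. Dolgopolik, "Smooth exact penalty functions II: a reduction to standard exact penalty functions," arXiv:1801.07769.

[4] B. Liu and W. Zhao, "New exact penalty functions for nonlinear constrained optimization problems," *Abstract and Applied Analysis*, 2014.

[5] A. Bosák, A. Kliachkin, G. Bareilles, et al., "Stochastic penalty-barrier method for constrained machine learning," arXiv:2605.18618, 2026.

[6] K. Hirano and J. R. Porter, "Impossibility results for nondifferentiable functionals," *Econometrica*, vol. 80, pp. 1769–1790, 2012.

[7] H. Doss and J. Sethuraman, "The price of bias reduction when there is no unbiased estimate," *Annals of Statistics*, vol. 17, pp. 440–442, 1989.

[8] J. Wolfowitz, "The efficiency of sequential estimates and Wald's equation for sequential processes," *Annals of Mathematical Statistics*, vol. 18, pp. 215–230, 1947.

[9] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, vol. 63, pp. 1026–1043, 2015.

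[10] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," in *Proceedings of the Winter Simulation Conference*, pp. 3656–3667, 2015.

[11] M. B. Giles, "Multilevel Monte Carlo methods," *Acta Numerica*, vol. 24, pp. 259–328, 2015.

[12] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Annals of Applied Probability*, vol. 15, pp. 93–115, 2005.

[13] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Annals of Mathematical Statistics*, vol. 35, pp. 36–72, 1964.

[14] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts, "Simulating events of unknown probabilities via reverse time martingales," *Random Structures & Algorithms*, vol. 38, pp. 441–452, 2011.

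[17] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, Springer, 3rd edition, 1999.
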